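\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Y{{\mathbf Y}}
\def\A{{\mathbf A}}
\def\D{{\mathbf D}}
\def\R{{\mathbf R}}
\def\V{{\mathbf V}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{The Sampling Threshold for Matched Kronecker-Structured Subspace Detection in Tensors of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor is observed on a random grid that retains $k_j$ indices along mode $j$, and we must decide whether it belongs to a known Kronecker-structured (KS) subspace. We prove that the rescaled residual energy on the grid is within a factor $1\pm\varepsilon$ of the full residual energy with probability $1-\delta$, for sample sizes bounded independently of both the side lengths and the order of the tensor. If the $j$th factor has dimension $n_j$ and coherence $\mu_j$, the leading requirement is $k_j\approx\mu_jn_j\log n_j$, with constant one. We show that no detector can lower this constant. For matrices, and for tensors of any fixed order, the sample sizes are optimal up to constants in all parameters simultaneously, provided the coherence allowed for the residual is at least $\max\{2,\mu_j\}$. The earlier KS bound treats matrices, and it needs a number of rows and columns that grows with the size of the matrix.
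\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tasks in imaging, communications and network monitoring come down to deciding whether a signal obeys a known linear model. The classical detector measures the energy left after projecting the signal onto the model \cite{scharf}. For multi-dimensional data the model is often a Kronecker product of one subspace per mode. Such data also tend to go missing in whole slices, as when a sensor fails or a time window is lost. The surviving entries then form a grid, and they are not independent samples.

For vectors, Balzano, Recht and Nowak \cite{brn} bound the sampled residual energy, and Krishnamurthy and Singh \cite{ks13,ks14} sharpen their bound. For a subspace of dimension $n$ and coherence $\mu$, these results require $\frac83\mu n\log(2n/\delta)$ samples. For relative error $\varepsilon$ they also require at least order $\mu n\log(1/\delta)/\varepsilon$ samples. Niu et al.\ \cite{niu} give precise moments of subsampled least squares, conditional on an event on which the sample embeds the subspace. Sampling methods for Kronecker regression \cite{diao} draw individual entries rather than a grid. Modewise embeddings \cite{iwen,haselby} have the product structure of a grid, but their analyses divide the error among the modes, so their requirements grow with the order. The closest work is that of Jindal and Nokleby \cite{jn}, who pose the KS problem and state residual bounds for matrices. For an $m\times m$ matrix with $k$ observed rows and $k$ observed columns, their lower bound is positive only if $k>\sqrt{m\mu n}$. The simulations in both \cite{brn} and \cite{jn} point instead to a threshold of $\mu n\log n$.

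In this work, we prove that $\mu n\log n$ indices per mode is the worst-case threshold for tensors of every order, and we bound the residual to any relative accuracy. For vectors, the result replaces the constant $\frac83$ by $1$ and the product $\log(1/\delta)/\varepsilon$ by the sum $\log(1/\delta)+1/\varepsilon$. For tensors, it removes the side lengths, and the sample sizes stay bounded as the order grows.

The usual proof first shows that the sampled basis is well conditioned. This is not available here, because with many modes the sampled Kronecker basis can be rank deficient with probability close to one. We start instead from a very large grid and delete slices one at a time. The main estimate bounds the variance of these deletions, summed over all modes, independently of the order.

Section \ref{sec:model} sets up the model and Section \ref{sec:main} gives the residual bounds. Section \ref{sec:analysis} compares them with \cite{jn} and gives the converse. Section \ref{sec:msd} applies them to detection, and Section \ref{sec:conclusion} concludes. The lemmas and the converse are proved in the appendices.

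\textit{\textbf{Mathematical Notation:}} We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Without a subscript, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are \emph{averaged} over the entries of an array, so $\|f\|^2$ is the mean square entry of $f$. The mean and variance over a uniform index $i$ are $\avg_i$ and $\var_i$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Model Definition}
\label{sec:model}

Let $\Y\in\mathbb R^{m_1\times\dots\times m_d}$ with $d\ge1$, and put $M=\prod_jm_j$. For each mode let $\A_j\in\mathbb R^{m_j\times n_j}$ have rank $n_j\geq1$. Let $P_j$ be the orthogonal projector onto its column space and $Q_j=I-P_j$. The KS subspace $\D$ is the range of $P_1\otimes\dots\otimes P_d$. We define
\[
\mu(\A_j)=\frac{m_j}{n_j}\max_i|P_je_i|^2,\qquad L_j=n_j\,\mu(\A_j)\ge n_j .
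\]
The residual and, when it is nonzero, its coherence are
\[
\R=\Y-(P_1\otimes\dots\otimes P_d)\Y,\qquad \nu=\frac{M\|\R\|_\infty^2}{\|\R\|_F^2},
\]
where $\|\R\|_\infty$ is the largest absolute entry.

\subsection{Missing Signals}

Along mode $j$ we retain a list $\Omega_j$ of $k_j$ uniformly random indices from $[m_j]$, independently for different modes. The lists are drawn either all with replacement or all without replacement. We observe the array $\Y_\Omega$ on $\Omega=\Omega_1\times\dots\times\Omega_d$, which has $K=\prod_jk_j$ entries.

Let $H_j$ be the orthogonal projector onto the column space of the $k_j\times n_j$ matrix formed by the rows of $\A_j$ listed in $\Omega_j$. We make no assumption on its rank. The sampled residual energy is
\[
T_\Omega=\|\Y_\Omega-(H_1\otimes\dots\otimes H_d)\Y_\Omega\|_F^2=\min_{\V\in\D}\|(\Y-\V)_\Omega\|_F^2 .
\]
For $d=2$ this is the statistic of \cite{jn}. It depends on $\Y$ only through $\R$, and it vanishes when $\R=0$. Throughout,
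\[
k=\min_jk_j,\qquad t=\min_j\frac{k_j}{L_j},\qquad \eta=\max_j n_je^{-k_j/L_j}.
\]

\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $\R\ne0$ and $\varepsilon,\delta\in(0,\frac12]$, and suppose that for every mode $j$
\begin{align}
k_j&\ge L_j\log\frac{C_0n_j}{\varepsilon\delta},\label{eq:a}\\
k_j&\ge C_0L_j\Big(\frac1\varepsilon+\min\Big\{d,\frac1\varepsilon\Big\}\log\frac1\delta\Big),\label{eq:b}\\
k_j&\ge C_0\frac{\nu}{\varepsilon^2}\log\frac1\delta.\label{eq:c}
\end{align}
Then, in either sampling model, with probability at least $1-\delta$,
\begin{equation}
(1-\varepsilon)\frac KM\|\R\|_F^2\;\le\;T_\Omega\;\le\;\|\R_\Omega\|_F^2\;\le\;(1+\varepsilon)\frac KM\|\R\|_F^2 .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Put $r=\sqrt M\,\R/\|\R\|_F$, so that $\|r\|=1$ and $r^2\le\nu$ entrywise. As in \cite{brn}, we separate the sampled energy from the fitted energy:
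\[
N=\|r_\Omega\|^2,\qquad X=\|(H_1\otimes\dots\otimes H_d)r_\Omega\|^2 .
\]
Then $0\le X\le N\le\nu$, and
\begin{equation}
\|\R_\Omega\|_F^2=N\,\frac KM\|\R\|_F^2,\qquad T_\Omega=(N-X)\,\frac KM\|\R\|_F^2 .
\label{eq:split}
\end{equation}
The next two lemmas control $N$ and $X$ in both sampling models.

\begin{lemma}
\label{lm:N}
For $0<\alpha\le1$ we have $\PP[|N-1|>\alpha]\le2e^{-k\alpha^2/(3\nu)}$.
\end{lemma}

\begin{lemma}
\label{lm:X}
There is an absolute constant $C_1$ such that, if $t\ge C_1$, $\eta\le1/C_1$ and $k\ge\nu$, then for $128/t\le y_0\le2$,
\begin{equation}
\E(X-y_0)_+\le C\big(\eta+e^{-ct}+e^{-ck/\nu}\big)+\int_{y_0}^2\Big(e^{-cky^2/\nu}+e^{-ct\max\{y,1/d\}}\Big)dy .
\label{eq:X}
\end{equation}
\end{lemma}

Let $u=\log(1/\delta)$ and $y_0=\varepsilon/4$. For large $C_0$ the hypotheses of Lemma \ref{lm:X} hold, and Lemma \ref{lm:N} with \eqref{eq:c} gives $\PP[|N-1|>\varepsilon/2]\le\delta/2$. By Markov's inequality, $\PP[X>\varepsilon/2]$ is at most the right side of \eqref{eq:X} divided by $y_0$.

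Condition \eqref{eq:a} gives $\eta\le\varepsilon\delta/C_0$. Conditions \eqref{eq:b} and \eqref{eq:c} make both $t$ and $k/\nu$ at least $C_0(u+1/\varepsilon)/2$. So the terms outside the integral contribute at most $\delta/4$ when $C_0$ is large. In the integral we use $y^2\ge y_0y$ and $2\max\{y,1/d\}\ge y+\max\{y_0,1/d\}$. Its contribution is at most
\[
\frac{\nu}{cky_0^2}\,e^{-cky_0^2/\nu}+\frac{2}{cty_0}\,e^{-ct\max\{y_0,1/d\}/2}.
\]
Here $ky_0^2/\nu\ge C_0u/16$, $ty_0\ge C_0/4$ and $t\max\{y_0,1/d\}\ge C_0u/4$, so this is also at most $\delta/4$ when $C_0$ is large. Thus $|N-1|\le\varepsilon/2$ and $X\le\varepsilon/2$ with probability at least $1-\delta$, and \eqref{eq:split} gives \eqref{eq:main}.
\end{proof}

The second pattern studied in \cite{jn} is a union of complete rows and complete columns. Theorem \ref{th:main} covers it as well.

\begin{theorem}
\label{th:union}
Let $d=2$, sample without replacement, and assume the hypotheses of Theorem \ref{th:main} and $k_1\le m_1/2$. Let $\widehat\Omega=(\Omega_1\times[m_2])\cup([m_1]\times\Omega_2)$, let $\widehat K=k_1m_2+k_2m_1-k_1k_2$ be its size, and let $T_{\widehat\Omega}=\min_{\V\in\D}\sum_{x\in\widehat\Omega}(\Y(x)-\V(x))^2$. With probability at least $1-2\delta$,
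\[
(1-\varepsilon)\frac{\widehat K}{M}\|\R\|_F^2\le T_{\widehat\Omega}\le(1+\varepsilon)\frac{\widehat K}{M}\|\R\|_F^2 .
\]
\end{theorem}

\begin{proof}
The set $\widehat\Omega$ is the disjoint union of $\Omega_1\times[m_2]$ and $([m_1]\setminus\Omega_1)\times\Omega_2$. Each is a uniformly random grid with at least $k_1$ rows and $k_2$ columns, so each satisfies \eqref{eq:main} with probability at least $1-\delta$. Finally, $T_{\widehat\Omega}$ is at least the sum of the two grid residuals and at most the energy of $\R$ on the two grids.
\end{proof}

\section{Analysis and Examples}
\label{sec:analysis}

The lower bound in \cite[Theorem 1]{jn} is positive only if $2k_1k_2>L_1m_2+L_2m_1$. Conditions \eqref{eq:a}--\eqref{eq:c} do not involve the $m_j$, and replacing $\min\{d,1/\varepsilon\}$ by $1/\varepsilon$ removes $d$ too.

Two features of the statement in \cite{jn} cannot be kept. First, it uses the coherence of $\Y$, whereas that of $\R$ is needed, as in \cite{brn}. To see this, let both factors be spanned by the all-ones vector in $\mathbb R^m$, and let $\Y$ be the all-ones matrix with one entry slightly perturbed. For $k_1=k_2=m/2$ and large $m$ that lower bound is positive, yet $T_\Omega=0$ with probability at least $3/4$. Second, its fluctuation term decays like $(k_1k_2)^{-1/2}$. For a residual that is constant along each row, $N$ does not depend on $k_2$, so each $k_j$ has to be large separately.

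For the converse, fix $d$, integers $n_j\geq 1$, and rational numbers $L_j\ge n_j$ and $\nu\ge1$. We call $(k_1,\dots,k_d)$ \emph{sufficient} if \eqref{eq:main} holds with probability at least $1-\delta$ for all side lengths, all factors of dimension $n_j$ with $n_j\mu(\A_j)\le L_j$, and all signals with residual coherence at most $\nu$.

\begin{theorem}
\label{th:lower}
In either sampling model, sufficient sample sizes satisfy the following for every $j$.
\begin{enumerate}
\item[(i)] If $\varepsilon,\delta\le\frac12$, then $k_j\ge L_j\log\frac{n_j}{2\delta}$.
\item[(ii)] If $\nu\ge2$, $\varepsilon\le\frac14$ and $\delta<e^{-27}$, then $k_j\ge\frac{\nu}{36\varepsilon^2}\log\frac1\delta$.
\item[(iii)] If the hypotheses of (ii) hold and $\nu\ge L_j/n_j$, then $k_j\ge L_j/(4\varepsilon)$.
\end{enumerate}
The bound in (i) is also necessary for any test of $\Y\in\D$ against $\Y\notin\D$ whose worst-case false alarm and miss probabilities over this class sum to at most $\delta\le\frac12$.
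\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Under the hypotheses of (iii), Theorems \ref{th:main} and \ref{th:lower} show that for matrices, and for every fixed order, the least sufficient sample sizes are
\begin{equation}
k_j\asymp L_j\log\frac{n_j}{\delta}+\frac{L_j}{\varepsilon}+\frac{\nu}{\varepsilon^2}\log\frac1\delta .
\label{eq:rate}
\end{equation}
The constants in \eqref{eq:rate} are independent of $d$ if $\varepsilon$ is fixed, if $\delta$ is fixed, or if $\nu\ge\varepsilon L_j$. Outside these cases we do not know whether the factor $\min\{d,1/\varepsilon\}$ in \eqref{eq:b} is needed. We have not optimized $C_0$, and the value given by the proof is large.

\section{Matched Subspace Detection}
\label{sec:msd}

We test $\mathcal H_0:\Y\in\D$ against $\mathcal H_1:\Y\notin\D$. Without noise, we declare $\mathcal H_1$ when $T_\Omega>0$, which never gives a false alarm. By Theorem \ref{th:main} with $\varepsilon=\frac12$, the miss probability is at most $\delta$ once
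\[
k_j\ge\max\Big\{L_j\log\frac{Cn_j}{\delta},\;C(L_j+\nu)\log\frac1\delta\Big\}\quad\text{for all }j .
\]
The first term dominates, for example, when $\delta$ is fixed, $n_j\to\infty$ and $\nu=o(L_j\log n_j)$. Whenever it dominates, Theorem \ref{th:lower} shows that the best possible detector needs
\[
k_j=n_j\mu(\A_j)\Big(\log\frac{n_j}{\delta}+O(1)\Big)
\]
indices in the worst case, and the residual detector achieves this. The $O(1)$ term is bounded by an absolute constant for all orders and side lengths.

Now add independent standard Gaussian noise to the observed entries, and let $\widetilde T_\Omega$ be the resulting statistic. Given $\Omega$, it is non-central $\chi^2$ with $p=K-\prod_j\operatorname{rank}H_j$ degrees of freedom and non-centrality $T_\Omega$. With $u=\log(1/\delta)$, we declare $\mathcal H_1$ when $\widetilde T_\Omega>p+2\sqrt{pu}+2u$. By Theorem \ref{th:chi}, the false alarm probability is at most $\delta$. Since $2\sqrt{2T_\Omega u}\le T_\Omega/2+4u$, the same theorem bounds the conditional miss probability by $\delta$ when $T_\Omega\ge8\sqrt{Ku}+12u$. Hence, with the sample sizes above, the detection probability is at least $1-2\delta$ whenever
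\[
\frac KM\|\R\|_F^2\ge16\sqrt{Ku}+24u .
\]

\section{Conclusion}
\label{sec:conclusion}

The energy of a tensor outside a KS subspace can be estimated from a random grid whose sides do not grow with the size or the order of the tensor. The residual detector works down to the threshold $n_j\mu(\A_j)\log n_j$, below which every detector fails in the worst case. It remains open whether \eqref{eq:rate} holds with absolute constants when $d$, $1/\varepsilon$ and $1/\delta$ all grow.

\appendices

\section{Concentration Inequalities}
\label{app:ci}

\begin{theorem}[Matrix Chernoff inequality \cite{tropp}]
\label{th:chernoff}
Let $a_1,\dots,a_\kappa\in\mathbb R^n$ be independent, with $\E a_ia_i^T=I$ and $|a_i|^2\le L$. For $0<\alpha\le1$,
\[
\PP\Big[\lambda_{\min}\Big(\sum_ia_ia_i^T\Big)\le\alpha\kappa\Big]\le n\exp\Big(-\frac\kappa L\Big(1-\alpha\log\frac e\alpha\Big)\Big).
\]
\end{theorem}

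\begin{theorem}[Reverse Chernoff inequality \cite{ky}]
\label{th:reverse}
If $Z$ is binomial with parameters $\kappa$ and $p$, where $p,\alpha\in(0,\frac12]$ and $\alpha^2p\kappa\ge3$, then $\PP[Z\le(1-\alpha)p\kappa]\ge e^{-9\alpha^2p\kappa}$.
\end{theorem}

\begin{theorem}[Non-central $\chi^2$ tails \cite{birge}]
\label{th:chi}
Let $Z$ be $\chi^2$ with $p$ degrees of freedom and non-centrality $\lambda$, and let $u>0$. Each of the events $Z>p+\lambda+2\sqrt{(p+2\lambda)u}+2u$ and $Z<p+\lambda-2\sqrt{(p+2\lambda)u}$ has probability at most $e^{-u}$.
\end{theorem}

\section{Sampled Signal Energy}
\label{app:N}

Both arguments in this appendix are due to Hoeffding \cite{hoeffding}.

We first compare the two sampling models. Given a list drawn without replacement, draw an independent list of the same length with replacement and keep only its pattern of repetitions. Fill this pattern with distinct elements chosen uniformly from the first list. The new list is i.i.d.\ uniform, and each of its entries is conditionally uniform on the first list. Do this independently in each mode. The empirical measure of the original grid is then the conditional expectation of that of the new grid. Now $N$ is linear in this measure, and
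\[
X=\sup_{v\in\D}\big(2\langle r_\Omega,v_\Omega\rangle-\|v_\Omega\|^2\big)
\]
is convex in it. By Jensen's inequality, upper bounds on $\E e^{\lambda N}$ and $\E(X-y_0)_+$ with replacement also hold without replacement. We therefore sample with replacement from now on.

\begin{IEEEproof}[Proof of Lemma \ref{lm:N}]
Permute each list independently at random, and average $r^2$ over the first $k$ diagonal entries of the grid. This is an average of $k$ i.i.d.\ variables in $[0,\nu]$ with mean $1$. Its conditional expectation given the unpermuted lists is $N$. Jensen's inequality gives, for all real $\lambda$,
\begin{equation}
\E e^{\lambda N}\le\exp\Big(\frac k\nu\big(e^{\lambda\nu/k}-1\big)\Big),\qquad \E N^2\le1+\frac\nu k .
\label{eq:mgf}
\end{equation}
The lemma follows by Chernoff's method.
\end{IEEEproof}

\section{Deleting One Slice}
\label{app:delete}

This appendix is deterministic. Consider arbitrary lists of lengths $\kappa_j\ge8L_j$, and define $H_j$, $N$ and $X$ for them as before. With $H_j$ acting along mode $j$, put
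\[
g=\Big(\prod_lH_l\Big)r_\Omega,\qquad h_j=\Big(\prod_{l\ne j}H_l\Big)r_\Omega,\qquad s_j=h_j-g,\qquad\sigma_j=\|s_j\|^2 .
\]
The arrays $g,s_1,\dots,s_d$ are projections of $r_\Omega$ onto mutually orthogonal subspaces. Hence
\begin{equation}
X+\sum_j\sigma_j\le N .
\label{eq:bessel}
\end{equation}
A superscript $ji$ denotes the slice at position $i$ along mode $j$, with norms averaged over that slice. Define
\[
\phi_{ji}=\|h_j^{ji}\|^2,\qquad\bar\phi_j=\avg_i\phi_{ji}=X+\sigma_j,\qquad\ell_{ji}=(H_j)_{ii},\qquad\zeta_{ji}=\frac{\|s_j^{ji}\|^2}{1-\ell_{ji}},
\]
with $\zeta_{ji}=0$ if $\ell_{ji}=1$. Since $h_j^{ji}$ is a projection of $r_\Omega^{ji}$, we have $\phi_{ji}\le\nu$. Call position $i$ \emph{heavy} if $\ell_{ji}>4L_j/\kappa_j$, and \emph{light} otherwise. Let $\zeta^\circ_{ji}$ equal $\zeta_{ji}$ at light positions and $0$ at heavy ones.

\begin{lemma}
\label{lm:delete}
Deleting position $i$ from list $j$ changes $X$ by
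\begin{equation}
\frac{(\bar\phi_j-\phi_{ji})+(\zeta_{ji}-\sigma_j)}{\kappa_j-1}.
\label{eq:jump}
\end{equation}
Moreover,
\begin{gather}
\sum_j\var_i\phi_{ji}\le2\nu N,\label{eq:var}\\
\avg_i\zeta^\circ_{ji}\le\Big(1+\frac{8L_j}{\kappa_j}\Big)\sigma_j,\qquad\zeta^\circ_{ji}\le4\nu+16L_jX,\label{eq:light1}\\
\avg_i(\zeta^\circ_{ji})^2\le16\nu\sigma_j+64L_jX\min\{\sigma_j,4X\}.\label{eq:light2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Deleting observation $i$ from a least-squares problem has the same effect on the residual sum of squares as adding the regressor $e_i$. The part of $e_i$ orthogonal to the old regressors is $(I-H_j)e_i$, and its squared length is $1-\ell_{ji}$. Apply this to each mode-$j$ fiber of $h_j$. It shows that $\kappa_j\sigma_j$ decreases by $\zeta_{ji}$. Since $\kappa_jX=\sum_i\phi_{ji}-\kappa_j\sigma_j$, the new value $X'$ satisfies $(\kappa_j-1)X'=\kappa_jX-\phi_{ji}+\zeta_{ji}$. This is \eqref{eq:jump}.

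The slice $g^{ji}$ lies in the range of $\prod_{l\ne j}H_l$, so
\[
\phi_{ji}=\langle r_\Omega^{ji},g^{ji}\rangle+\langle h_j^{ji},s_j^{ji}\rangle .
\]
The first term is the conditional mean of the entrywise product $r_\Omega g$, given the $j$th coordinate of a uniform grid position. These coordinates are independent, so the centered conditional means are projections onto mutually orthogonal subspaces. Their variances therefore sum to at most $\|r_\Omega g\|^2\le\nu X$. The second term has mean square at most $\nu\sigma_j$. Now \eqref{eq:bessel} gives \eqref{eq:var}.

At a light position $\ell_{ji}\le\frac12$, so $1/(1-\ell_{ji})\le1+8L_j/\kappa_j\le2$. Also, $g=H_jg$ and the Cauchy--Schwarz inequality give
\[
\|g^{ji}\|^2\le\ell_{ji}\kappa_jX\le4L_jX .
\]
Together with $\|s_j^{ji}\|\le\sqrt\nu+\|g^{ji}\|$, these bounds prove \eqref{eq:light1}.

For \eqref{eq:light2}, use $(\zeta^\circ_{ji})^2\le4\|s_j^{ji}\|^4$. Positions with $\|s_j^{ji}\|^2\le4\nu$ contribute at most $16\nu\sigma_j$. At the other light positions, $\|s_j^{ji}\|^2\le4\|g^{ji}\|^2\le16L_jX$. The sum of $\|s_j^{ji}\|^2/\kappa_j$ over those positions is at most $\min\{\sigma_j,4X\}$, which gives the second term.
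\end{IEEEproof}

\section{Estimates for One Mode}
\label{app:one}

Fix one mode and drop its index. Let $a(x)\in\mathbb R^n$ list the values at $x\in[m]$ of a basis of the range of $P$ that is orthonormal for the averaged inner product. For uniform $x$ we have $\E\,a(x)a(x)^T=I$ and $|a(x)|^2\le L$. Let $x_1,x_2,\dots$ be i.i.d.\ uniform, and put
\[
S_\kappa=\sum_{i\le\kappa}a(x_i)a(x_i)^T,\qquad G=S_\kappa/\kappa,\qquad\Delta=I-G .
\]
A function of $x_1,\dots,x_\kappa$ has \emph{degree at most $p$} if it is a sum of functions of at most $p$ variables each. We write $\|v\|_{L^2}^2=\E|v|^2$. The next proof splits multiplication by $\Delta$ into parts that raise, lower and preserve degree. This is the Fock space method; see \cite{fock,heidary} for its use with random matrices.

\begin{lemma}
\label{lm:fock}
Let $1\le p\le\kappa/(100L)$. If $v$ is $\mathbb R^n$-valued of degree at most $p-1$, then $\Delta v$ has degree at most $p$ and $\|\Delta v\|_{L^2}\le\frac14\|v\|_{L^2}$.
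\end{lemma}

\begin{IEEEproof}
Write $\Delta=\kappa^{-1}\sum_i\Delta_i$ with $\Delta_i=I-a(x_i)a(x_i)^T$. This gives the degree claim. We have $\E\Delta_i=0$ and $\E\Delta_i^2\preceq LI$, and $\Delta_i$ has operator norm at most $L$. Let $\mathsf E_i$ integrate out $x_i$, and let $\mathsf F_i=1-\mathsf E_i$. If $w$ has degree at most $p$, its orthogonal (Hoeffding) decomposition \cite{es} gives $\sum_i\|\mathsf F_iw\|_{L^2}^2\le p\|w\|_{L^2}^2$. Since $\mathsf E_i\Delta_i\mathsf E_i=0$,
\[
|\E\,w^T\Delta_iv|\le\sqrt L\,\|\mathsf F_iw\|_{L^2}\|v\|_{L^2}+\sqrt L\,\|w\|_{L^2}\|\mathsf F_iv\|_{L^2}+L\|\mathsf F_iw\|_{L^2}\|\mathsf F_iv\|_{L^2}.
\]
Averaging over $i$ and using Cauchy--Schwarz,
\[
|\E\,w^T\Delta v|\le\big(2\sqrt{pL/\kappa}+pL/\kappa\big)\|w\|_{L^2}\|v\|_{L^2}\le\tfrac14\|w\|_{L^2}\|v\|_{L^2}.
\]
Take $w=\Delta v$.
\end{IEEEproof}

For $f\in\mathbb R^m$ and the list $\Omega=(x_1,\dots,x_\kappa)$ with projector $H$, define the nonnegative quadratic forms
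\[
\psi_\kappa(f)=\frac{|Hf_\Omega|^2}{\kappa},\qquad\rho_\kappa(f)=|(I-H)f_\Omega|^2,\qquad z_\kappa(f)=\rho_{\kappa+1}(f)-\rho_\kappa(f).
\]
Let $\mathcal B_\kappa$ be the event that the last position of $(x_1,\dots,x_{\kappa+1})$ is heavy.

\begin{lemma}
\label{lm:one}
Let $Pf=0$, $\|f\|=1$ and $k\ge200L$. Then
\begin{gather}
\E\psi_k(f)\le CL/k+6ne^{-k/L},\label{eq:one1}\\
\sum_{\kappa\ge k}\frac1\kappa\E\big[z_\kappa(f)\one_{\mathcal B_\kappa}\big]\le Ce^{-ck/L}+6ne^{-k/L}.\label{eq:one2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal S_\kappa=\{\lambda_{\min}(S_\kappa)<L^2/\kappa\}$. These events decrease as $\kappa$ grows. Theorem \ref{th:chernoff} with $\alpha=(L/\kappa)^2$ gives $\PP[\mathcal S_\kappa]\le2ne^{-\kappa/L}$ for $\kappa\ge8L$.

\emph{Nearly singular samples.} On $\mathcal S_k$, the list with any one $x_i$ removed satisfies the condition defining $\mathcal S_{k-1}$. That condition is independent of $x_i$, so
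\begin{equation}
\frac1k\E\Big[\one_{\mathcal S_k}\sum_{i\le k}f(x_i)^2\Big]\le\PP[\mathcal S_{k-1}]\le2e\cdot ne^{-k/L}.
\label{eq:sing}
\end{equation}
This bounds $\E[\psi_k(f)\one_{\mathcal S_k}]$. Because the events are nested, the sum below telescopes, and $\rho_\kappa(f)\le\sum_{i\le\kappa}f(x_i)^2$ gives
\[
\sum_{\kappa\ge k}z_\kappa(f)\one_{\mathcal S_\kappa}\le\one_{\mathcal S_k}\sum_{i\le k}f(x_i)^2+\sum_{\kappa\ge k}\one_{\mathcal S_\kappa}f(x_{\kappa+1})^2 .
\]
Hence the events $\mathcal S_\kappa$ contribute at most $\big(2e+2(L+1)/k\big)ne^{-k/L}\le6ne^{-k/L}$ to \eqref{eq:one2}.

\emph{Other samples.} Fix $\kappa\ge k$, and put
\[
s=\kappa/L,\qquad q=\lfloor s/200\rfloor,\qquad b=\frac1\kappa\sum_{i\le\kappa}f(x_i)a(x_i).
\]
The summands of $b$ are centered because $Pf=0$, so $\|b\|_{L^2}^2\le1/s$. Since $b$ has degree at most $1$, Lemma \ref{lm:fock} gives $\|\Delta^lb\|_{L^2}\le4^{-l}s^{-1/2}$ for $l\le q$. Outside $\mathcal S_\kappa$ we have
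\[
G\succeq s^{-2}I,\qquad G^{-1}=\sum_{l=0}^{q-1}\Delta^l+G^{-1}\Delta^q,\qquad\psi_\kappa(f)=b^TG^{-1}b .
\]
By Cauchy--Schwarz, $\E[\psi_\kappa(f)\one_{\mathcal S_\kappa^c}]\le(\frac43+s^24^{-q})/s\le C/s$. Taking $\kappa=k$ and adding \eqref{eq:sing} proves \eqref{eq:one1}.

Now write $x=x_{\kappa+1}$ and $a=a(x)$, and work outside $\mathcal S_\kappa$. Using the fit from the first $\kappa$ points on the longer list shows that
\begin{equation}
z_\kappa(f)\le\big(f(x)-a^TG^{-1}b\big)^2\le2v^2+2\big(a^TG^{-1}\Delta^qb\big)^2,\qquad v=f(x)-a^T\sum_{l=0}^{q-1}\Delta^lb .
\label{eq:z}
\end{equation}
Averaging first over $x$ gives
\[
\E v^2=1+\Big\|\sum_{l<q}\Delta^lb\Big\|_{L^2}^2\le2,\qquad\E\big[(a^TG^{-1}\Delta^qb)^2\one_{\mathcal S_\kappa^c}\big]\le s^316^{-q}.
\]
The last diagonal entry of the projector for the longer list is $a^TS_{\kappa+1}^{-1}a\le a^TG^{-1}a/\kappa$. So $\mathcal B_\kappa$ forces $a^TG^{-1}a>3L$. On the other hand, $1/\lambda\le2+s^2(2-2\lambda)^{2q}$ for every $\lambda\ge s^{-2}$, so $a^TG^{-1}a\le2L+s^2|(2\Delta)^qa|^2$. Therefore
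\[
\one_{\mathcal B_\kappa\setminus\mathcal S_\kappa}\le\frac{s^2}{L}\,|(2\Delta)^qa|^2 .
\]
For fixed $x$ the vector $va$ has degree at most $q$, and $2q\le s/100$. Applying Lemma \ref{lm:fock} $q$ times,
\[
\E\big[v^2\one_{\mathcal B_\kappa\setminus\mathcal S_\kappa}\big]\le\frac{s^2}L\,\E|(2\Delta)^q(va)|^2\le s^24^{-q}\,\E v^2 .
\]
By \eqref{eq:z}, $\E[z_\kappa(f)\one_{\mathcal B_\kappa\setminus\mathcal S_\kappa}]\le4s^24^{-q}+2s^316^{-q}\le Ce^{-c\kappa/L}$. Dividing by $\kappa$ and summing over $\kappa\ge k$ completes \eqref{eq:one2}.
\end{IEEEproof}

\section{Fitted Signal Energy}
\label{app:X}

\begin{IEEEproof}[Proof of Lemma \ref{lm:X}]
\emph{Step 1: the deletion process.} Start with independent i.i.d.\ uniform lists of a common length $\kappa_0>\max_jk_j$. While list $j$ has length $\kappa_j>k_j$, delete each of its positions at rate $(\kappa_j-1)/k_j$ in continuous time $\tau$. Up to a time scale, each length evolves as the number of blocks in Kingman's coalescent \cite{kingman}.

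The modes evolve independently. The deletion times are independent of the list entries and of the positions deleted. Given these times, the lists at any instant are independent and i.i.d.\ uniform. The final grid therefore has the law we want, and we write $X,N$ for the final values of $X_\tau,N_\tau$.

Let $\tau_{j\kappa}$ be the time when list $j$ leaves length $\kappa>k_j$. It is a sum of independent exponential variables with rates $l(l-1)/k_j$, for $\kappa\le l\le\kappa_0$. Each rate is at least $\kappa$, and the means sum to at most $1$. Using $-\log(1-x)\le4x/3$ for $0\le x\le1/4$, we get $\E e^{\kappa\tau_{j\kappa}/4}\le e^{\kappa/3}$. Thus
\begin{equation}
\PP[\tau_{j\kappa}>\tau]\le e^{-\kappa\tau/12}\qquad(\tau\ge2).
\label{eq:late}
\end{equation}

Deleting a uniformly chosen slice preserves $N_\tau$ on average, so $N_\tau$ is a bounded martingale. Doob's inequality and \eqref{eq:mgf} with $\lambda=(k/\nu)\log2$ show that $N^*=\sup_\tau N_\tau$ exceeds $2$ with probability at most $e^{-k/(3\nu)}$. As $\E N^2\le2$,
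\begin{equation}
\E[N\one_{N^*>2}]\le2e^{-k/(6\nu)}.
\label{eq:Nstar}
\end{equation}

Put $J_{ji}=(\bar\phi_j-\phi_{ji}+\zeta^\circ_{ji}-\sigma_j)/(\kappa_j-1)$. We split the jumps \eqref{eq:jump} into three sums, with each term evaluated just before its deletion:
\begin{itemize}
\item $\Gamma_\tau$ sums $J_{ji}$ over deletions up to time $\min\{\tau,2\}$.
\item $\Xi_\tau$ sums $(\bar\phi_j-\phi_{ji})/(\kappa_j-1)$ over deletions in $(2,\tau]$.
\item $B$ sums $\zeta_{ji}/(\kappa_j-1)$ over all heavy deletions and over the light deletions after time $2$.
\end{itemize}
The omitted terms are nonpositive. Hence, for all $\tau$,
\begin{equation}
X_\tau\le\Gamma_\tau+W,\qquad W=X_0+\sup_{\tau'}|\Xi_{\tau'}|+B .
\label{eq:decomp}
\end{equation}

\emph{Step 2: $W$ has small mean.} Identify quadratic forms with operators through the averaged inner product. In one mode,
\[
\psi_\kappa(f)=\|(Pf)_\Omega\|^2+2\langle(Pf)_\Omega,(Qf)_\Omega\rangle+\psi_\kappa(Qf),
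\]
and the middle term has mean zero. By \eqref{eq:one1}, $\E\psi_\kappa\preceq P+\theta Q$ with $\theta=CL/\kappa+6ne^{-\kappa/L}$. For large $C_1$ we have $\theta\le\frac12$ in every mode $j$ and for all $\kappa\ge k_j$.

Decompose $r=\sum_{S}r_S$ orthogonally, where $r_S$ is obtained by applying $Q_j$ for $j\in S$ and $P_j$ for $j\notin S$. Since $r\perp\D$, we have $r_\emptyset=0$. The variable $X_0$ is the tensor product of the $d$ independent forms $\psi_{\kappa_0}$, evaluated at $r$. So $\E X_0$ is at most the largest value of $\theta$ at length $\kappa_0$, which tends to $0$ as $\kappa_0\to\infty$.

Next define
\[
w_j=\Big\langle r,\;Q_j\prod_{l\ne j}\big(P_l+\tfrac12Q_l\big)\,r\Big\rangle,\qquad\text{so that}\qquad\sum_jw_j=\sum_{S\neq\emptyset}|S|\,2^{1-|S|}\|r_S\|^2\le1 .
\]
Condition on the deletion times, and consider the deletion that takes list $j$ from length $\kappa+1$ to $\kappa$. By exchangeability, its $\zeta_{ji}$ is distributed as the value at $r$ of a tensor product of independent forms: $z_\kappa$ in mode $j$ and a form $\psi$ in every other mode. Whether the position is heavy depends on list $j$ alone. Also $z_\kappa(f)=z_\kappa(Q_jf)$, and tensor products preserve the order of positive semidefinite forms. So by \eqref{eq:one2}, heavy deletions in mode $j$ contribute at most $(Ce^{-ct}+6\eta)w_j$ to $\E B$.

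In the same way, $\E\rho_\kappa/\kappa\preceq Q_j$ shows that the conditional mean of $\sigma_j$ is at most $w_j$ at all times. By \eqref{eq:light1} and \eqref{eq:late}, late light deletions in mode $j$ contribute at most $2w_j\sum_{\kappa>k}e^{-\kappa/6}$. Summing over $j$ and using $k\ge t$ gives
\[
\E B\le6\eta+Ce^{-ct}.
\]

It remains to treat the martingale $\Xi$. Let $V_j=\var_i\phi_{ji}$ at a fixed time $\tau\ge2$. The number $\phi_{ji}$ is the value, at the $i$th entry of list $j$, of a function $\Phi_j$ on $[m_j]$ determined by the other lists. Given those lists and $\kappa_j$, the mean of $V_j$ is $(1-1/\kappa_j)\var_x\Phi_j(x)$. The length $\kappa_j\ge2$ is independent of the other lists. Hence
\[
\E[\one_{\kappa_j>k_j}V_j]\le2\,\PP[\kappa_j>k_j]\,\E V_j\le2e^{-k\tau/12}\,\E V_j .
\]
By \eqref{eq:var}, $\sum_j\E V_j\le2\nu$. Therefore
\[
\E\,\Xi_\infty^2=\int_2^\infty\sum_j\E\Big[\one_{\kappa_j>k_j}\frac{\kappa_jV_j}{(\kappa_j-1)k_j}\Big]d\tau\le\frac{8\nu}k\int_2^\infty e^{-k\tau/12}d\tau\le Ce^{-k/6}.
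\]
With Doob's $L^2$ inequality, these estimates give
\begin{equation}
\limsup_{\kappa_0\to\infty}\E W\le6\eta+Ce^{-ct}.
\label{eq:W}
\end{equation}

\emph{Step 3: $\Gamma$ has an exponential tail.} Fix $y\in[y_0,2]$ and put
\[
\beta=\frac\nu k+\frac{y\min\{1,dy\}}t .
\]
Let $\tau_*$ be the first time at which $X_\tau>y$ or $N_\tau>2$. Before $\tau_*$, Lemma \ref{lm:delete}, \eqref{eq:bessel} and $\sigma_j\le\nu$ give the following bounds, where $j$ runs over the unfinished modes:
\begin{align*}
\sum_{j,i}\frac{\kappa_j-1}{k_j}J_{ji}&\le\sum_j\frac{8L_j}{k_j}\sigma_j\le\frac{16}t,\\
\sum_{j,i}\frac{\kappa_j-1}{k_j}J_{ji}^2&\le\sum_j\frac4{k_j}\Big(\var_i\phi_{ji}+\avg_i(\zeta^\circ_{ji})^2+\sigma_j^2\Big)\\
&\le\frac{76\nu N_\tau}k+\frac{256X_\tau\min\{N_\tau,4dX_\tau\}}t\le1024\beta,\\
J_{ji}&\le\frac{X_\tau+\zeta^\circ_{ji}}{k_j}\le\frac{5\nu}k+\frac{16y}t\le\frac{32\beta}y .
\end{align*}
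Take $\lambda=2^{-14}y/\beta$. Then $\lambda J_{ji}\le1$, so $e^{\lambda J_{ji}}-1\le\lambda J_{ji}+\lambda^2J_{ji}^2$. The process
\[
\exp\Big(\lambda\Gamma_\tau-\int_0^{\min\{\tau,2\}}\sum_{j,i}\frac{\kappa_j-1}{k_j}\big(e^{\lambda J_{ji}}-1\big)\,d\tau'\Big)
\]
is the exponential martingale of a finite-state jump process, and it has mean $1$. Up to time $\tau_*$ the integral is at most $32\lambda/t+2048\lambda^2\beta\le3\lambda y/8$, because $y\ge128/t$. Optional stopping gives
\begin{equation}
\PP[\Gamma_{\tau_*}\ge y/2]\le e^{-\lambda y/8}\le e^{-cky^2/\nu}+e^{-ct\max\{y,1/d\}} .
\label{eq:Gamma}
\end{equation}

\emph{Step 4: combining the bounds.} If $X>y$ and $N^*\le2$, then $X_{\tau_*}>y$. By \eqref{eq:decomp}, either $\Gamma_{\tau_*}\ge y/2$ or $W\ge y/2$. Since $X\le N$,
\[
\E(X-y_0)_+\le\E[N\one_{N^*>2}]+\int_{y_0}^2\PP[X>y,\,N^*\le2]\,dy .
\]
Insert \eqref{eq:Nstar} and \eqref{eq:Gamma}, and use $\int_0^\infty\PP[W\ge y/2]\,dy=2\E W$. The law of $X$ does not depend on $\kappa_0$, so \eqref{eq:W} yields \eqref{eq:X}.
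\end{IEEEproof}

\section{Necessary Sample Sizes}
\label{app:lower}

\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
Fix $j$. In each other mode $l$, take the span of the indicators of $n_l$ equal blocks, which has coherence $1$, and let the signal be constant along that mode. Then $N$ and $X$ equal their values for the one-mode problem, so we drop the index $j$. Repeating every coordinate the same number of times changes no dimension or coherence. As this number grows, sampling without replacement converges to sampling with replacement. It is therefore enough to treat the latter. We choose $m$ so that all the block sizes below are integers.

(i) We use a coupon collector obstruction, as is done for matrix completion in \cite{ct}. Split $[m]$ into blocks $I_1,\dots,I_n$ of relative size $1/(L+1)$ and a remainder $I_0$, which is at least as large because $L\ge n$. Let the subspace consist of the vectors that are constant on each block and have mean zero. Its dimension is $n$. On a block of relative size $p$ we have $m|Pe_x|^2=1/p-1\le L$. The all-ones vector $\one$ is orthogonal to the subspace and has coherence $1$.

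If the sample misses a block $I_i$ with $i\geq1$, then $\one$ agrees on the sample with the subspace element $v_i=\one-(L+1)\one_{I_i}$. In that case $T_\Omega=0$. Each of these blocks is missed with probability $q=(1+1/L)^{-k}\ge e^{-k/L}$, and each pair is missed with probability at most $q^2$. The second moment inequality gives
\begin{equation}
\PP[\text{one of }I_1,\dots,I_n\text{ is missed}]\ge\frac{nq}{1+nq}.
\label{eq:miss}
\end{equation}
If this is at most $\delta\le\frac12$, then $ne^{-k/L}\le2\delta$, which is (i).

For an arbitrary test, let $v$ be a centered isotropic Gaussian vector in the subspace, with variance $\omega^2$ in each direction. Compare the null signal $v$ with the alternative $v+\one$, whose residual has coherence $1$. When $I_i$ is missed, $v+\one$ gives the same observation as $v+v_i$. The total variation distance between $v$ and $v+v_i$ tends to $0$ as $\omega\to\infty$. So the two worst-case error probabilities sum to at least the right side of \eqref{eq:miss}, and the same bound on $k$ follows.

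(ii) Keep this subspace. In every block, let $r$ equal $\sqrt\nu$ on a fraction $1/(2\nu)$ of the entries, $-\sqrt\nu$ on an equal fraction, and $0$ elsewhere. Then $r$ is orthogonal to the subspace and $\|r\|=1$. With $h=k/\nu$, the variable $hN$ is binomial with parameters $k$ and $1/\nu$. Sufficiency requires $\PP[N<1-\varepsilon]\le\delta$.

If $h<12$, then $\PP[N=0]\ge e^{-2h}>\delta$, which is impossible. So $h\ge12$, and Theorem \ref{th:reverse} with $\alpha=\max\{2\varepsilon,\sqrt{3/h}\}$ gives
\[
\delta\ge\exp\big(-\max\{36\varepsilon^2h,\,27\}\big).
\]
Since $\delta<e^{-27}$, this proves (ii).

(iii) If $n<16$, then $L<16\nu$, and (ii) gives $k\ge3\nu/(4\varepsilon^2)$, which settles the case $\varepsilon\le3/16$. For $\varepsilon>3/16$, (i) already gives $k\ge26L\ge L/(4\varepsilon)$.

Let $n\ge16$ and $\mu=L/n$. Take the span of the indicators of $n$ disjoint blocks of relative size $1/L$. Let $r=\pm\sqrt\mu$ on the two halves of each block, and $r=0$ elsewhere. This residual has $\|r\|=1$ and coherence $\mu\le\nu$. Let $c_i$ be the number of samples in block $i$, and let $b_i$ be the sum of their signs. When every $c_i$ is positive,
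\[
N-X=\frac\mu k\Big(\sum_ic_i-\sum_i\frac{b_i^2}{c_i}\Big).
\]
By (i), some $c_i$ vanishes with probability at most $ne^{-k/L}\le2\delta$. A binomial median is within $1$ of the mean, so $\sum_ic_i\le k/\mu+1$ with probability at least $\frac12$. Given positive counts, $\sum_ib_i^2/c_i$ has mean $n$ and variance at most $2n$. By Chebyshev's inequality it is at least $n/2$ with probability at least $\frac12$. Thus, with probability at least $\frac14-\delta>\delta$,
\[
N-X\le1+\frac\mu k-\frac L{2k}\le1-\frac L{4k}.
\]
Sufficiency forces $L/(4k)\le\varepsilon$.
\end{IEEEproof}

\end{document}
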